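# Optimistic Elimination: A Cubic Law for the Time to Discard an Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

The EUCBV algorithm of Mukherjee et al. (2018) uses one family of confidence intervals for two purposes. It pulls the arm with the highest upper bound, and it discards any arm whose interval lies below that of another. We determine when such algorithms actually discard an arm. At confidence level $L$, round-robin elimination takes $O(L)$ steps, whereas optimistic elimination takes order $L^3$. For EUCBV itself the time is of order $\log^3T/\Delta_i^2$. For a class of intervals that includes those of UCB1, UCBV and KL-UCB, we find the joint limit law of the elimination times. When the level is constant, this law has infinite mean. Finally, we show that the delay cannot be removed by a better test. If KL-UCB samples Bernoulli arms at level $L=\log(1/\delta)+w$, the fastest elimination rule with error $\delta$ takes $(\Gamma_i+o(1))L^3/w^2$ steps, for an explicit $\Gamma_i$ and all $\log L\ll w\ll L$.

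## 1 Introduction

We consider a stochastic bandit with a set $\mathcal A$ of $K\ge2$ arms and rewards in $[0,1]$. Arm $i$ has mean $r_i$ and variance $\sigma_i^2$. The optimal arm $*$ is unique, and $\Delta_i=r^*-r_i$. If $z_i(T)$ counts the pulls of arm $i$ up to the horizon $T$, the expected regret is
$$\mathbb E[R_T]=\sum_i\Delta_i\,\mathbb E[z_i(T)].$$

Optimistic algorithms concentrate their pulls on promising arms. Elimination algorithms reach a verdict on each bad arm, which can then be withdrawn. EUCBV (Mukherjee et al. 2018) combines the two, with the aim of eliminating more aggressively than UCB-Improved. This raises a question: *when the same intervals drive both sampling and elimination, at what time is a sub-optimal arm eliminated?*

The two mechanisms work against each other. Optimism stops pulling an arm as soon as its upper bound falls below the leader's *upper* bound. Elimination requires it to fall below the leader's *lower* bound. A sub-optimal arm receives about $L$ pulls, so its last pull moves its index by about $1/L$. That single move has to clear the leader's whole interval, whose width at time $t$ is about $\sqrt{L/t}$. This suggests $t\approx L^3$, and we prove that this is correct.

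### 1.1 Related Work

Round-robin elimination (Even-Dar et al. 2006; Auer and Ortner 2010) discards a fixed sub-optimal arm in $O(L)$ steps. Adaptive methods reach this order by departing from plain optimism. LUCB (Kalyanakrishnan et al. 2012) pulls two arms per round, and lil'UCB (Jamieson et al. 2014) inflates its bonus and stops on pull counts. Tirinzoni and Degenne (2022) add elimination to sampling rules designed for identification.

The closest work is that of Degenne et al. (2019). They sample optimistically with a radius $\alpha>1$ times the stopping radius and prove a decision time of $O(\log(1/\delta))$. Their constant diverges as $\alpha\downarrow1$. We treat $\alpha=1$ and its neighbourhood, where to our knowledge even the order of the time was not known.

The general tension between regret and identification goes back to Bubeck et al. (2011); see also Garivier et al. (2016). Zhang and Ying (2023) and Yang et al. (2024) design regret-optimal algorithms that commit early. Limit theorems for the pull counts of UCB are given by Kalvit and Zeevi (2021) and Fan and Glynn (2022). Those theorems do not determine elimination times, which depend on the effect of a single reward.

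We borrow three ideas. The view of pull counts as boundary crossing times appears in Lai (1987). Replacing a curved boundary locally by a random walk is the principle of nonlinear renewal theory (Lai and Siegmund 1977; Woodroofe 1982). Our lower bound for arbitrary rules uses the change of measure of Lai and Robbins (1985).

### 1.2 Our Contributions

We find the order of the elimination time of EUCBV and the exact limit law for general smooth intervals. We also find the exact optimal time among all elimination rules under KL-UCB sampling. Table 1 gives a summary. All our results are asymptotic, on a fixed instance.

**Table 1: Time to eliminate a sub-optimal arm**

| Sampling | Elimination | Time | Source |
|---|---|---|---|
| Round robin | intervals | $O(L)$ | Even-Dar et al. |
| Optimistic, inflated by $\alpha>1$ | intervals | $O_\alpha(L)$ | Degenne et al. |
| EUCBV | same intervals | order $\log^3T/\Delta_i^2$ | Theorem 1 |
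| Optimistic | same intervals | $L^3\chi_i$, with explicit law | Theorem 2 |
| KL-UCB with slack $w$ | best possible rule | $(\Gamma_i+o(1))L^3/w^2$ | Theorem 4 |

Section 2 describes the algorithms and Section 3 states the results. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes. The lemmas and the corollary are proved in the Appendix.

## 2 Algorithm: Optimistic Elimination

**2.1 Notations.** The successive rewards of arm $j$ are $X_{j,1},X_{j,2},\dots$. Put $\theta_j=(r_j,\sigma_j^2)$. Let $\hat\theta_{j,n}=(\hat r_{j,n},\hat v_{j,n})$ be the empirical mean and variance (normalized by $n$) of the first $n$ rewards.

An interval is specified by two functions $U(\theta,y)$ and $D(\theta,y)$, where $\theta=(r,v)\in[0,1]\times[0,\frac14]$ and $y\ge0$. At level $\ell$, the upper and lower bounds of arm $j$ are
$$U_{j,n}(\ell)=U\Big(\hat\theta_{j,n},\frac{\ell+f(n)}n\Big),\qquad D_{j,n}(\ell)=D\Big(\hat\theta_{j,n},\frac{\ell+f(n)}n\Big).$$
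Here $f\ge0$ is a fixed function with $f(n)=O(\log(n+1))$ and $f(n+1)-f(n)\to0$. It accommodates the $\log n$ or $\log\log n$ terms of anytime-valid intervals.

The time at which arm $i$ is eliminated is $\tau_i$, with $\tau_i=\infty$ if this never happens. We let $L\to\infty$, with a horizon satisfying $T\ge L^4$ and $\log\log T=o(L)$.

**2.2 The algorithm.**

> **Algorithm 1: Optimistic Elimination**
>
> **Input:** levels $L_t$ and a real offset $a$.
>
> **Initialization:** Set $B:=\mathcal A$ and pull every arm once.
>
> **For** $t=K+1,\dots,T$:
> 1. Pull an arm $j\in B$ that maximizes $U_{j,z_j}(L_t)$, and update $z_j$.
> 2. Remove from $B$ each $i$ with $U_{i,z_i}(L_t-a)<\max_{j\in B}D_{j,z_j}(L_t-a)$.

When $a=0$, both steps use the same intervals.

EUCBV, with its recommended parameters $\rho=\frac12$ and $\psi=T/K^2$, is the case $a=0$, $f=0$ and $U,D=r\pm\sqrt{(v+2)y/8}$. With $\Lambda=\log(T^2/K^2)$, its level in round $m=0,1,\dots$ is $\Lambda-m\log2$. Round $m$ lasts $|B|\lceil2^{m-1}(\Lambda-2m\log2)\rceil$ steps, where $B$ is taken at the start of the round. The final round, $m=\lfloor\frac12\log_2(T/e)\rfloor+1$, lasts until $T$.

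**2.3 Regularity.** We assume the following.

- **(R1)** $U$ and $D$ are continuous and equal $r$ at $y=0$. In $y$, $U$ is nondecreasing and $D$ is nonincreasing. For some $\bar y$ and all $\theta$, $U(\theta,\bar y)>r^*$ and $D(\theta,\bar y)<\min_jr_j$.
- **(R2)** For each arm $j$, both $(U-r)/\sqrt y$ and $(r-D)/\sqrt y$ tend to a constant $s_j>0$ as $(\theta,y)\to(\theta_j,0^+)$.
- **(R3)** For each $i\ne*$ there is $y_i$ with $U(\theta_i,y_i)=r^*$. Near this point $U$ is continuously differentiable, with $\partial_rU>0$ and $\partial_yU>0$.

With all derivatives evaluated at $(\theta_i,y_i)$, define $\kappa_i=\partial_yU$, $b_i=s_*/y_i$, and
$$Y_i(x)=y_i\kappa_i-\partial_rU\cdot(x-r_i)-\partial_vU\cdot\big((x-r_i)^2-\sigma_i^2\big).$$
The variable $Y_i(X_{i,1})$ is bounded and has mean $y_i\kappa_i>0$.

Table 2 lists four cases, with $d$ the Bernoulli Kullback–Leibler divergence. The first two rows satisfy (R1)–(R3) on every instance. UCBV (Audibert et al. 2009) needs all $\sigma_j>0$, and KL-UCB (Garivier and Cappé 2011) needs all $r_j\in(0,1)$.

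**Table 2: Constants for standard intervals**

| | Interval | $s_j^2$ | $y_i$ | $\kappa_i$ |
|---|---|---|---|---|
| Hoeffding | $r\pm\sqrt{y/2}$ | $\frac12$ | $2\Delta_i^2$ | $\frac1{4\Delta_i}$ |
| EUCBV | $r\pm\sqrt{(v+2)y/8}$ | $\frac{\sigma_j^2+2}8$ | $\frac{8\Delta_i^2}{\sigma_i^2+2}$ | $\frac{\sigma_i^2+2}{16\Delta_i}$ |
| UCBV | $r\pm(\sqrt{2vy}+3y)$ | $2\sigma_j^2$ | root of $\sigma_i\sqrt{2y}+3y=\Delta_i$ | $\frac{\sigma_i}{\sqrt{2y_i}}+3$ |
| KL-UCB | $\{x:d(r,x)\le y\}$ | $2r_j(1-r_j)$ | $d(r_i,r^*)$ | $\frac{r^*(1-r^*)}{\Delta_i}$ |

## 3 Main Results

We begin with EUCBV exactly as published.

**Theorem 1 (*Elimination Time of EUCBV*).** *There are $c_K,C_K>0$, depending only on $K$, such that the following hold on every instance, for every $i\ne*$, as $T\to\infty$.*

*(a) For every $u>0$,*
$$\mathbb P\Big(\tau_i\ge c_K\frac{\log^3T}{\Delta_i^2}\Big)\to1,\qquad\limsup\,\mathbb P\Big(\tau_i>u\frac{\log^3T}{\Delta_i^2}\Big)\le C_Ku^{-1/4}.$$

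*(b) With probability tending to one, every pull after the initialization maximizes the index over all $K$ arms, including the eliminated ones.*

*(c) $z_i(T)/\log T\to(\sigma_i^2+2)/(4\Delta_i^2)$ in probability.*

*Proof (Outline).* We magnify the distance between $r^*$ and the index of arm $i$ by a factor of order $L$. The result moves like a random walk with steps $Y_i$. On this scale the interval of the optimal arm is a window of width $2b_i\sqrt{L^3/t}$. The arm is pulled while the walk is below the window, and it is eliminated once the walk is above it. The details are in Section 4. ∎

*Discussion:* UCB-Improved eliminates arm $i$ within $O(K\log T/\Delta_i^2)$ steps. For fixed $K$, EUCBV is therefore slower by a factor of order $\log^2T$. By (b), elimination influences its pulls only through the lengths of the rounds.

Part (c) and Fatou's lemma give
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\ge\sum_{i\ne*}\frac{\sigma_i^2+2}{4\Delta_i}.$$
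For small variances this contradicts Theorem 1 of Mukherjee et al. (2018), whose coefficient is $\sum_i320\sigma_i^2/\Delta_i$. Their Lemma 6, as applied, requires $\sigma_i^2=\frac14$. We use none of their bounds.

To state the limit law, consider the random walk with steps $Y_i(X_{i,n})$. Let $H_i$ be its first strictly positive value. Let $\mathcal R_i\subset\mathbb R$ be the stationary renewal process with spacings distributed as $H_i$. The distance $\xi_i$ from a fixed point to the next point of $\mathcal R_i$ satisfies
$$\mathbb P(\xi_i\le h)=\mathbb E[\min(H_i,h)]/\mathbb E[H_i].\tag{1}$$

We call arm $i$ *nonarithmetic* if $Y_i(X_{i,1})$ is not concentrated on $c\mathbb Z$ for any $c$. This holds whenever the reward law has a non-atomic part.

**Theorem 2 (*Limit Law*).** *Fix $\lambda,a\in\mathbb R$, and let $L_t=L+\lambda\log(t/L^3)$ for $t\le L^4$. There is $x_0>0$ such that $\mathbb P(\min_i\tau_i>x_0L^3)\to1$.*

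*If all sub-optimal arms are nonarithmetic, then $(\tau_i/L^3)_{i\ne*}$ converges in law, on $[0,\infty]^{K-1}$, to independent variables*
$$\chi_i=\inf\{x>0:\ \mathcal R_i\cap[\bar p_i(x),q_i(x)]=\emptyset\}.$$
*Here*
$$p_i(x)=\kappa_i\lambda\log x-\frac{b_i}{\sqrt x},\qquad\bar p_i(x)=\max_{0<x'\le x}p_i(x'),\qquad q_i(x)=\kappa_i(\lambda\log x-a)+\frac{b_i}{\sqrt x}.$$

Constant levels correspond to $\lambda=0$. The level $\log(t^\lambda/\delta)$ has the stated form with $L\sim\log(1/\delta)$. The level $\log(\psi T/t)$ of OCUCB (Lattimore 2015) has it with $\lambda=-1$.

**Corollary 1 (*Critical Behaviour*).** *If $\lambda=0$, then $\chi_i$ is distributed as*
$$\frac{4b_i^2}{(\xi_i+\kappa_ia)_+^2},$$
*with $1/0=\infty$. If $a=0$, there are three regimes:*

- *For $\lambda<0$, $\chi_i$ is bounded.*
- *For $\lambda=0$, $\mathbb P(\chi_i>x)\sim2b_i/(\mathbb E[H_i]\sqrt x)$, so $\mathbb E[\chi_i]=\infty$.*
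- *For $\lambda>0$, all moments of $\chi_i$ are finite.*

*Discussion:* Using one constant level for both purposes is exactly critical. Lowering the elimination level by any constant makes the limit bounded. Raising it by any constant gives the limit an atom at infinity. The last regime is also unexpected: intervals that keep widening with time give a lighter tail than intervals that do not.

The heavy tail persists all the way to the horizon.

**Theorem 3 (*Tail Bound*).** *Let $L_t=L$ and $a=0$. Suppose that arm $i\ne*$ has a density bounded below on $[0,1]$. There is $c>0$ such that, for all large $L$,*
$$\mathbb P(\tau_i>t)\ge c\sqrt{L^3/t}\qquad\text{for all }L^3\le t\le T.$$
*In particular, $\mathbb E[\min(\tau_i,T)]\ge c\sqrt{L^3T}$.*

Finally, we replace Step 2 by an arbitrary, possibly randomized, rule based on past observations. Call a rule *$\delta$-safe* if it eliminates the optimal arm with probability at most $\delta$ on every Bernoulli instance with a unique optimal arm.

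**Theorem 4 (*Optimal Elimination under Optimistic Sampling*).** *Let Step 1 use KL-UCB with $f=0$ and constant level $L=\log(1/\delta)+w$, where $w\to\infty$ and $w=o(L)$. Fix a Bernoulli instance with means in $(0,1)$, and for $i\ne*$ put*
$$\Gamma_i=\frac{b_i^2}{\kappa_i^2}=\frac{2\Delta_i^2}{r^*(1-r^*)\,d(r_i,r^*)^2}.$$

*(a) For any $\delta$-safe rules and any $c<\Gamma_i$, $\mathbb P(\tau_i\le cL^3/w^2)\to0$.*

*(b) If $w/\log L\to\infty$, there are rules, $\delta$-safe for large $L$, such that $w^2\tau_i/L^3\to\Gamma_i$ in probability on every such instance.*

*Discussion:* In (a), $w$ may grow arbitrarily slowly. Hence every rule with error at most $e^{-L}$ needs order $L^3$ steps. The theorem also quantifies the remedy. Any slack $w=o(L)$ leaves the pulls of sub-optimal arms unchanged to first order, and it divides the elimination time by order $w^2$.

## 4 Proofs

We use the same reward sequences for every $L$. A statement holds *eventually* if, almost surely, it holds for all large $L$. Its probability then tends to one.

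Fix $i\ne*$ and drop the subscript from $\kappa,b,Y,\Delta$ and the related quantities. Put
$$\nu=L/y_i,\qquad Z_n=\nu\big(r^*-U_{i,n}(L)\big),\qquad J=1+\max_{[0,1]}|Y|.$$
We first state four lemmas.

**Lemma 1.** *(a) There is a deterministic $c_0>0$ such that eventually, for all arms $j$, all $n\le T$ and all $\ell\ge L/2$,*
$$\min\{U_{j,n}(\ell)-r_j,\ r_j-D_{j,n}(\ell)\}\ge c_0\min\{1,\sqrt{L/n}\}.$$

*(b) Almost surely, whenever $n/L\to\infty$, $n\le L^4$ and $\ell/L\to1$, both differences equal $(s_j+o(1))\sqrt{L/n}$.*

**Lemma 2.** *Let $g$ range over $[-\sqrt L,\sqrt L]$.*

*(a) For each $\zeta\in(0,1)$ there is $\eta>0$ such that eventually $U_{i,n}(L+g)\ge r^*+\eta$ for $n\le(1-\zeta)\nu$, and $U_{i,n}(L+g)\le r^*-\eta$ for $(1+\zeta)\nu\le n\le L^4$.*

*(b) For each $\epsilon>0$ there is $\zeta>0$ such that the following holds for large $L$. If $|n/\nu-1|\le\zeta$ and $\|\hat\theta_{i,n}-\theta_i\|\le\zeta$, then*
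$$\big|\nu\big(U_{i,n}(L+g)-U_{i,n}(L)\big)-\kappa g\big|\le\epsilon|g|,\qquad|Z_{n+1}-Z_n-Y(X_{i,n+1})|\le\epsilon.$$
*The second inequality holds for every value of $X_{i,n+1}$ in $[0,1]$. Moreover, $Z_{n+1}$ is Lipschitz in that value, with a constant independent of $L$.*

In (b), the condition on $\hat\theta_{i,n}$ eventually follows from the condition on $n$.

**Lemma 3.** *Let $L_t=L+g_t$, where $g_t$ may be random and $|g_t|\le C_0(1+|\log(t/L^3)|)$ for $t\le L^4$, with $C_0$ constant. Put*
$$p_t=\kappa g_t-b\sqrt{L^3/t},\qquad\bar p_t=\max_{K<s\le t}p_s,\qquad q_t=\kappa(g_t-a)+b\sqrt{L^3/t}.$$
*There is a deterministic $x_0>0$ such that eventually:*

*(i) Up to time $L^4$, the optimal arm is not eliminated and the other arms receive $O(L)$ pulls. Also $\tau_i>x_0L^3$.*

*Fix $0<x'<x''$ and $\epsilon>0$. Eventually the following hold for all $t\in[x'L^3,x''L^3]$ with $t\le\tau_i$, where $n=z_i(t)$.*

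*(ii) $|n/\nu-1|\le\epsilon$ and $\max_{k<n}Z_k<\bar p_t+\epsilon$.*

*(iii) If the optimal arm is pulled at time $t$, then $Z_n>p_t-\epsilon$.*

*(iv) If $\tau_i=t$, then $Z_n>q_t-\epsilon$. If $\tau_i>t$, then $Z_n<q_t+\epsilon$.*

We give the closed subsets of $\mathbb R$ the Fell topology, which is compact and metrizable. Here $S_k\to S$ means that every open set meeting $S$ meets $S_k$ for large $k$, and every compact set missing $S$ misses $S_k$ for large $k$.

**Lemma 4.** *If arm $i$ is nonarithmetic, the set of running maxima $\mathcal L_i=\{\max_{k\le n}Z_k:1\le n\le L^4\}$ converges in law to $\mathcal R_i$.*

### Proof of Theorem 1

**The levels.** Define $L$ by $L+2\log L=\Lambda$, so that $L\sim2\log T$. We let the rounds continue after only one arm is left, which changes no pull.

For large $T$, every round has $\Lambda-2m\log2\ge\Lambda/3$ and level at least $L/2$. The final round starts after time $L^4$. Round $0$ ends between times $\Lambda$ and $2K\Lambda$. A time $t\le L^4$ in round $m\ge1$ satisfies $2^m\Lambda/12<t\le2K2^m\Lambda$.

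Since $g_t=2\log L-m\log2$, we obtain, with $k_0=\log(13K)$,
$$|g_t+\log(t/L^3)|\le k_0\qquad(L\le t\le L^4).\tag{2}$$
For $t<L$ we have $0\le g_t=2\log L\le-\log(t/L^3)$. So Lemma 3 applies.

Table 2 gives $\kappa\ge1/(8\Delta)$ and $b\Delta/\kappa=2s_*\in[1,1.07]$. Also $\partial_vU=\Delta/(2\sigma_i^2+4)\le\frac14$. Thus $Y(X_{i,1})$ has mean $\Delta/2$, and the range of $Y$ has length at most $5/4$. In particular $Y\le7/4$.

**Lower bound in (a).** Suppose that $\tau_i=t=uL^3/\Delta^2$ with $u\le\frac14$. By Lemma 3(i), eventually $t>x_0L^3$. The function $u\mapsto-\log u-u^{-1/2}$ increases on $(0,\frac14]$. The bounds on $g$ therefore give
$$\bar p_t\le\kappa(\log\Delta^2-\log u-u^{-1/2}+k_0),\qquad q_t\ge\kappa(\log\Delta^2-\log u+u^{-1/2}-k_0).$$
Let $n=z_i(t)$. By Lemma 3(ii), (iv) and Lemma 2(b), eventually
$$2\kappa(u^{-1/2}-k_0)\le q_t-\bar p_t\le Z_n-Z_{n-1}+o(1)\le2.$$
Since $\kappa\ge\frac18$, this forces $u\ge(k_0+8)^{-2}$.

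**Upper bound in (a).** Fix $u>e^{2k_0+3}$ and suppose that $\tau_i>t=\lfloor uL^3/\Delta^2\rfloor$. Let $N$ be the first $n$ with $Z_n>\kappa(\log\Delta^2-k_0-2)$. This is a stopping time for the rewards of arm $i$, and $N/\nu\to1$ by Lemma 2(a).

The optimal arm is pulled within $O(L)$ steps of time $L^3/\Delta^2$. By (2) and Lemma 3(iii), eventually $N\le z_i(t)$. By Lemma 3(iv),
$$Z_{z_i(t)}\le\kappa(\log\Delta^2-\log u+k_0+1).$$
So $Z$ falls by at least $h=\kappa(\log u-2k_0-3)$ between $N$ and $z_i(t)$. Eventually each of these increments is at least $Y(X_{i,n+1})-\Delta/10$.

Hoeffding's lemma gives
$$\mathbb E\,e^{-2\Delta(Y(X_{i,1})-\Delta/10)}\le\exp\big(-\tfrac45\Delta^2+\tfrac{25}{32}\Delta^2\big)\le1.$$
By the maximal inequality for nonnegative supermartingales,
$$\limsup\mathbb P(\tau_i>t)\le e^{-2\Delta h}\le(e^{2k_0+3}/u)^{1/4}.$$
The last bound is trivial for smaller $u$. Since $L\sim2\log T$, part (a) follows.

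**Parts (b) and (c).** On the event of Lemma 1(a), the optimal arm is never eliminated and its index always exceeds $r^*$. An arm that is eliminated has index below $r^*$ at that time. Its statistics are then frozen and the level never rises, so its index stays below $r^*$. This proves (b).

By (a) and Lemma 3(ii), $z_i(T)/\nu\to1$ in probability. This is (c). ∎

### Proof of Theorem 2

The first assertion is Lemma 3(i). For the second, we proceed in three steps.

**Step 1: comparison with the window.** Fix $\epsilon>0$, $x''>x_0$, and $x$ with $\bar p(x)<q(x)$. We claim that eventually:

- **(A)** If $\omega=\tau_i/L^3\le x''$, then $\mathcal L_i$ misses $[\bar p(\omega)+\epsilon,\,q(\omega)-\epsilon]$.
- **(B)** If $\mathcal L_i$ misses $[\bar p(x)-\epsilon,\,q(x)+\epsilon]$, then $\tau_i\le xL^3$.

For (A), use Lemma 3(ii) and (iv). The running maximum of $Z$ is below the stated interval before sample $z_i(\tau_i)$, and above it from that sample on.

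For (B), suppose that $\tau_i>t=\lfloor xL^3\rfloor$, and let $M=\max_{k\le z_i(t)}Z_k\in\mathcal L_i$. Choose $x'\le x$ with $p(x')=\bar p(x)$. The optimal arm is pulled at some time in $[x'L^3-O(L),x'L^3]$, so Lemma 3(iii) gives $M>\bar p(x)-\epsilon$. Parts (ii) and (iv) give $M<q(x)+\epsilon$. This contradicts the hypothesis of (B).

**Step 2: passage to the limit.** The vector $(\mathcal L_i,\tau_i/L^3)_{i\ne*}$ takes values in a compact metric space. Let $(\mathcal R_i,\omega_i)_{i\ne*}$ be a subsequential limit in law. Lemma 4 identifies the law of each $\mathcal R_i$. These sets are independent, because $\mathcal L_i$ depends only on the rewards of arm $i$.

Apply Skorokhod's representation, and then the Borel–Cantelli lemma along a thinner subsequence. We may then assume that convergence is almost sure, and that (A) and (B) hold from some point on for each rational choice of parameters. It follows that $\chi^-\le\omega_i\le\chi^+$, where
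$$\chi^-=\inf\{x:\mathcal R_i\cap(\bar p(x),q(x))=\emptyset\},$$
$$\chi^+=\inf\{x:\bar p(x)<q(x),\ \mathcal R_i\cap[\bar p(x),q(x)]=\emptyset\}.$$
Rational $x$ suffice because the second set is open. Clearly $\chi^-\le\chi_i\le\chi^+$ as well.

**Step 3: $\chi^-=\chi^+$ almost surely.** The width $q-\bar p$ is continuous, strictly decreasing, and tends to infinity at $0$. Indeed, for $\lambda\ge0$ it equals $2b/\sqrt x-\kappa a$, and for $\lambda<0$ the function $q$ is strictly decreasing. We will also use that a deterministic point almost surely lies outside $\mathcal R_i$.

Suppose that $x=\chi^-<\infty$. Then $x>0$, since the spacings of $\mathcal R_i$ are bounded. By continuity, the open window at $x$ misses $\mathcal R_i$. Its width is positive: if the width vanishes at some $x_c$, then $q(x_c)\notin\mathcal R_i$, and so $x<x_c$.

If both endpoints belonged to $\mathcal R_i$, they would be consecutive points. Their distance would determine $x$, and hence their position. For a stationary point process, the probability that some point equals a given function of the spacing that follows it is zero. So at most one endpoint belongs to $\mathcal R_i$.

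Such an endpoint is almost surely different from the deterministic values $\sup p$ and $\inf q$. Away from these values, $\bar p$ and $q$ are locally strictly monotone. An arbitrarily small change of $x$ therefore moves this endpoint inward, and the closed window then misses $\mathcal R_i$. Hence $\chi^+\le x$. ∎

### Proof of Theorem 3

The function $Y$ is a nonconstant polynomial, and $Y(X_{i,1})$ has positive mean. So arm $i$ is nonarithmetic, and $Y([0,1])\supset[h-3\eta,h+3\eta]$ for some $h>3\eta>0$.

Let $N$ be the first $n$ with $Z_n>-h-\eta$. Let $E$ be the event that:

- $Z_N<-h+\eta$;
- the conditions of Lemma 2(b) hold at $N$, with $\epsilon=\eta$;
- $D_{i,n}(L)<r^*$ for all $n\le N$.

This event is determined by the first $N$ rewards of arm $i$. The first condition says that $\mathcal L_i$ meets a fixed open interval, and the other two hold eventually. By Lemma 4, $\liminf\mathbb P(E)>0$.

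On $E$, $Z_{N+1}$ is a Lipschitz function of the next reward. It takes a value at most $-\eta$ and a value at least $\eta$. Since the density is bounded below, there is $c_1>0$ such that
$$\mathbb P(E,\ 0<Z_{N+1}<\epsilon)\ge c_1\epsilon\qquad\text{for all }0<\epsilon\le\eta\text{ and all large }L.$$
Intersect this event with that of Lemma 1(a) for the other arms. The latter is independent of it and has probability tending to one.

On the intersection, the optimal arm survives and its index stays above $r^*$. So arm $i$ receives at most $N+1$ pulls, and its index stays above $r^*-\epsilon/\nu$. Up to time $t$, the lower bounds of all other arms are at most $r^*-c_0\sqrt{L/t}$.

Take $\epsilon=\min\{\eta,c_0\nu\sqrt{L/t}\}$. Then $\tau_i>t$ on the intersection, and $\epsilon\ge\min\{\eta,c_0/y_i\}\sqrt{L^3/t}$. ∎

### Proof of Theorem 4

Here $y_i=d(r_i,r^*)$ and $\partial_2d(r_i,r^*)=1/\kappa$. Recall that $d$ is convex in its second argument.

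**Part (a).** Fix $\epsilon\in(0,1)$, and put
$$t=\lfloor(1-\epsilon)^2\Gamma_iL^3/w^2\rfloor,\qquad\gamma=(1-\epsilon/4)s_*\sqrt{L/t}.$$
Then $t/L\to\infty$ and $\nu\gamma/\kappa\ge w(1-\epsilon/4)/(1-\epsilon)$.

Eventually $U_{*,n}(L)\ge r^*+\gamma$ for all $n\le t$. This follows from Lemma 1(a) for $n\le\sqrt{tL}$, and from Lemma 1(b) for larger $n$. Let $N$ be the first $n$ with $U_{i,n}(L)<r^*+\gamma$. By Lemma 2(a), eventually $N\le2\nu$. The optimal arm survives with probability at least $1-\delta$, so $\mathbb P(z_i(t)\le N)\to1$.

The log-likelihood ratio of mean $r_i$ against mean $r^*$, after $n$ rewards of arm $i$, is
$$G_n=n\big[d(\hat r_{i,n},r^*)-d(\hat r_{i,n},r_i)\big].$$
For $n\le(1-\epsilon/4)\nu$, the strong law gives $G_n\le(1-\epsilon/4)L+o(L)$ uniformly.

For $(1-\epsilon/4)\nu<n<N$, we have $n\,d(\hat r_{i,n},r^*+\gamma)\le L$. By convexity, eventually
$$G_n\le n\,d(\hat r_{i,n},r^*)\le L-n\gamma\,\partial_2d(\hat r_{i,n},r^*)\le L-(1+\epsilon/3)w.$$

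Let $\mathbb P'$ refer to the instance in which arm $i$ has mean $r^*+1/L$, and so is optimal. Let $G'_n$ be the log-likelihood ratio of $\mathbb P$ against $\mathbb P'$. The increments of $G$ are bounded, and $G_n'=G_n+O(1)$ for $n\le2\nu$. Hence eventually $\max_{n\le N}G_n'\le L-(1+\epsilon/4)w$.

Changing measure at the stopping time $\tau_i$ gives
$$\mathbb P(\tau_i\le t)\le o(1)+e^{L-(1+\epsilon/4)w}\,\mathbb P'(\tau_i\le t)\le o(1)+e^{-\epsilon w/4}\to0.$$

**Part (b).** We use the generalized likelihood ratio statistic (Chernoff 1959; Garivier and Kaufmann 2016). Up to time $L^4$, remove arm $i$ if some active arm $j$ has $\hat r_j>\hat r_i$ and
$$\min_{x\in[\hat r_i,\hat r_j]}\big\{z_id(\hat r_i,x)+z_jd(\hat r_j,x)\big\}>\beta:=L-w+10\log L.\tag{3}$$

*Safety.* Let $W_j=\max_{n\le L^4}n\,d(\hat r_{j,n},r_j)$. Chernoff's bound gives $\mathbb P(W_j\ge u)\le2L^4e^{-u}$. If $j$ eliminates the optimal arm, choose $x$ in (3) as close as possible to $r^*$. This shows that $W_*+W_j>\beta$. By independence, the error probability is at most
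$$\sum_{j\ne*}\sum_{k=0}^{\lfloor\beta\rfloor}\mathbb P(W_*\ge k)\,\mathbb P(W_j\ge\beta-k-1)\le4eK(\beta+1)L^8e^{-\beta}.$$
For large $L$ this is at most $\delta$.

*Time.* Work on the event that the optimal arm survives. By Lemmas 1(a) and 2(a), each arm $j\ne*$ receives at most $(1+o(1))L/y_j$ pulls. So the optimal arm is pulled at some time $t\sim(1+\epsilon)^2\Gamma_iL^3/w^2$.

Suppose that arm $i$ is still active then, and consider the statistics after step $t-1$. The index of the optimal arm is $\hat r_*+\gamma'$, with $\gamma'\sim s_*\sqrt{L/t}$, and the index of arm $i$ is no larger. Thus $z_i/\nu\to1$ and $z_id(\hat r_i,\hat r_*+\gamma')\ge L$.

Put $Q=z_i\,\partial_2d(\hat r_i,\hat r_*+\gamma')\sim\nu/\kappa$. For $x=\hat r_*-u$, convexity and Pinsker's inequality give
$$z_id(\hat r_i,x)+z_*d(\hat r_*,x)\ge L-Q(\gamma'+u)+2z_*u^2\ge L-Q\gamma'-\frac{Q^2}{8z_*}.$$
Here $Q\gamma'\sim w/(1+\epsilon)$ and $Q^2/z_*=O(w^2/L)=o(w)$. So (3) already held at step $t-1$, a contradiction. Since $\epsilon$ is arbitrary, this and part (a) prove (b). ∎

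## 5 Examples

The following are evaluations of the limit law, not simulations. They use Hoeffding intervals with $\lambda=a=0$.

**Example 1 (Dependence on the gap).** Here $Y_i(x)=(r^*+r_i)/2-x$, and Corollary 1 reads
$$\frac{\tau_i}{L^3}\Rightarrow\frac1{2\Delta_i^4\xi_i^2},\qquad0<\xi_i\le1.$$
So the gap enters through its fourth power. Bernoulli arms are covered when $r^*+r_i$ is irrational.

**Example 2 (A closed form).** Take two arms with $r^*=\frac34$, and let the other arm be uniform on $[0,\frac12]$. Then $Y_i(X_{i,1})$ and $H_i$ are both uniform on $[0,\frac12]$, and
$$\mathbb P(\tau_i\le xL^3)\to\big(1-\sqrt{32/x}\big)_+^2.$$
The median time is asymptotically about $373L^3$. Round-robin sampling separates the same two intervals after about $16L$ pulls.

**Example 3 (Order of elimination).** For nonarithmetic arms, the limits $\chi_i$ are independent and have unbounded support. Every order of elimination therefore has positive limiting probability, including the one in which the worst arm is discarded last.

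## 6 Conclusion and Future Works

When one family of intervals governs both optimistic sampling and elimination, the elimination time is cubic in the confidence level. Its law is that of the first time a shrinking window misses a stationary renewal process. Under KL-UCB sampling, no test at the same confidence avoids the cube, and a slack $w$ reduces the optimal time to $(\Gamma_i+o(1))L^3/w^2$.

Three cases remain open. For EUCBV we found the order of the time but not its law, which should depend on the phase of the doubling rounds. For arithmetic arms, Theorem 2 gives only the lower bound. We have also not treated gaps that shrink as $L$ grows.

## 7 Appendix

### 7.1 Proof of Lemma 1

Almost surely $\hat\theta_{j,n}\to\theta_j$. The law of the iterated logarithm and $\log\log T=o(L)$ give
$$\max_{n\le T}\sqrt{n/L}\,|\hat r_{j,n}-r_j|\to0\quad\text{almost surely}.\tag{4}$$
Part (b) follows from (4) and (R2), because $f(n)=o(L)$ for $n\le L^4$.

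For (a), monotonicity lets us replace the second argument of $U$ by $y=L/(2n)$. If $y\ge\bar y$, then (R1) and compactness bound $U-r_j$ below by a positive constant.

If $y<\bar y$, then $n>L/(2\bar y)$, so $\hat\theta_{j,n}$ is eventually close to $\theta_j$. By (R2) and monotonicity, there is a fixed $y_0>0$ such that
$$U(\hat\theta_{j,n},y)\ge\hat r_{j,n}+\tfrac12s_j\sqrt{\min(y,y_0)}.$$
By (4) and $y<\bar y$, the error $|\hat r_{j,n}-r_j|$ is negligible compared with the last term. The argument for $D$ is symmetric. ∎

### 7.2 Proof of Lemma 2

(a) Let $y=(L+g+f(n))/n$. If $n\le(1-\zeta)\nu$, then $y\ge(1+\zeta/2)y_i$ for large $L$. When $y\ge\bar y$, apply (R1). Otherwise $n\ge L/(2\bar y)$, so the index is at least $U(\theta_i,(1+\zeta/2)y_i)-o(1)$.

If $(1+\zeta)\nu\le n\le L^4$, the index is likewise at most $U(\theta_i,y_i/(1+\zeta/2))+o(1)$. By (R3) and monotonicity, the first of these constants is strictly above $r^*$ and the second is strictly below it.

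(b) Changing the level by $g$ changes $y$ by $g/n$. The mean value theorem and the continuity of $\partial_yU$ give the first inequality.

Now let $g=0$. A new reward $x$ changes $(\hat r,\hat v,y)$ by
$$\frac1{n+1}\Big(x-\hat r,\ \ \frac n{n+1}(x-\hat r)^2-\hat v,\ \ -y+f(n+1)-f(n)\Big).$$
For small $\zeta$ and large $L$, $\nu$ times this vector is uniformly close to
$$\big(x-r_i,\ (x-r_i)^2-\sigma_i^2,\ -y_i\big).$$
The mean value theorem gives the second inequality. The derivative in $x$ of the scaled vector is bounded, and so is the gradient of $U$ near $(\theta_i,y_i)$. This gives the Lipschitz property. ∎

### 7.3 Proof of Lemma 3

**Pull counts.** By Lemma 1(a), the upper bound of the optimal arm exceeds $r^*$, and all lower bounds are below $r^*$. So the optimal arm survives. After the initialization, arm $i$ is pulled only when its index exceeds $r^*$. Lemma 2(a) then gives $z_i(t)\le(1+o(1))\nu$ for $t\le L^4$. The same holds for each sub-optimal arm, so $z_*(t)=t-O(L)$.

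**Early times.** Take $\zeta$ from Lemma 2(b) with $\epsilon=\min(1,\kappa)$, and put
$$m_t=c_0\nu\min\{1,\sqrt{L/t}\}-2\kappa(|g_t|+|a|).$$
For $t\le L$ this is $c_0\nu-O(\log L)$. For $t=xL^3\ge L$ it is at least $c_0/(y_i\sqrt x)-O(1+|\log x|)$. Hence for each $A>0$ there is a deterministic $x(A)>0$ such that $m_t\ge A$ for all $t\le x(A)L^3$ and all large $L$.

Suppose that arm $i$ is pulled at such a time, having $k$ earlier samples. If $k\le(1-\zeta)\nu$, then $Z_k\le-\eta\nu$ by Lemma 2(a). Otherwise, compare its index with that of the optimal arm. Lemmas 1(a) and 2(b) give $Z_k\le-m_t$. In both cases, eventually
$$Z_k\le-A.\tag{5}$$

Suppose that arm $i$ is eliminated at such a time, with $n$ samples. Its upper bound is then below $r^*-c_0\min\{1,\sqrt{L/t}\}$. So $n\ge(1-\zeta/2)\nu$ and $Z_n\ge m_t\ge A$. But (5) and Lemma 2(b) give $Z_n\le-A+J$. For $A=J$ this is impossible, which proves (i) with $x_0=x(J)$.

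**Times of order $L^3$.** Uniformly over $t\in[x'L^3,x''L^3]$, Lemma 1(b) shows that the bounds of the optimal arm are
$$r^*\pm\big(b\sqrt{L^3/t}+o(1)\big)/\nu.$$
Its lower bound is therefore the largest one. It was pulled within the preceding $O(L)$ steps, while arm $i$ was active. So Lemma 2(a) gives $z_i(t)/\nu\to1$.

The values $g_t$ are bounded on this range. By Lemma 2(b), when arm $i$ has $k$ samples,
$$\nu\big(U_{*,z_*}(L_t)-U_{i,k}(L_t)\big)=Z_k-p_t+o(1),$$
$$\nu\big(D_{*,z_*}(L_t-a)-U_{i,k}(L_t-a)\big)=Z_k-q_t+o(1).$$
These identities give (iii) and (iv). They also show that a pull of arm $i$ at time $t$ requires $Z_k\le p_t+o(1)$.

To finish (ii), choose $A$ such that $p_t\ge-A$ on $[x'L^3,x''L^3]$. Apply (5) to the pulls up to time $x(A)L^3$. For the later pulls, apply the last observation on the range $[x(A)L^3,x''L^3]$. ∎

### 7.4 Proof of Lemma 4

We use the following classical facts (Woodroofe 1982, Chapter 2). If a random walk has bounded nonarithmetic steps with positive mean, its running maxima form a renewal process with nonarithmetic spacing $H$. Its overshoot over a level tending to infinity converges in law to the distribution (1). Consequently, as the starting point tends to $-\infty$, the set of running maxima converges in law to the stationary renewal process.

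Fix $A>0$ and $A'>A+J+1$. Let $N$ be the first $n$ with $Z_n>-A'$. By Lemma 2, $N/\nu\to1$, and eventually $Z_N\in(-A',-A'+J]$. Put
$$S_k=Z_N+\sum_{l=1}^kY(X_{i,N+l}).$$
Since $N$ is a stopping time, the steps of $S$ are independent copies of $Y(X_{i,1})$, independent of $Z_N$.

The number of steps that $S$ needs to exceed $A+1$ is tight as $L\to\infty$. For each fixed $k'$, Lemma 2(b) gives $\max_{k\le k'}|Z_{N+k}-S_k|\to0$. Hence each running maximum of either sequence that lies in $[-A,A]$ is within $o_{\mathbb P}(1)$ of a running maximum of the other, uniformly.

Let $L\to\infty$, then $A'\to\infty$, and finally $A\to\infty$. The classical facts above give the result. ∎

### 7.5 Proof of Corollary 1

For $\lambda=0$ the windows are nested and have length $2b/\sqrt x-\kappa a$. Hence
$$\mathbb P(\chi_i\le x)=\mathbb P(\xi_i>2b/\sqrt x-\kappa a),$$
which gives the stated law. The tail for $a=0$ follows from (1), because $\mathbb E[\min(H_i,h)]\sim h$ as $h\to0$.

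For $\lambda<0$, we have $q(x)\to-\infty$ while $\bar p$ is nondecreasing. The window is therefore empty beyond a deterministic point.

For $\lambda>0$ and $a=0$, choose $h>0$ with $\mathbb P(H_i\le h)\le1/e$. For $x\ge x_h=16b^2/h^2$, the window has centre $\kappa\lambda\log x$ and length at most $h/2$. So $\chi_i>x$ forces every spacing of $\mathcal R_i$ inside $[\kappa\lambda\log x_h,\kappa\lambda\log x]$ to be at most $h$.

All spacings are at most $J$. Therefore the first $\lfloor(\kappa\lambda\log(x/x_h)-2J)/h\rfloor$ spacings after the first point of $\mathcal R_i$ in this range must all be at most $h$. These spacings are independent copies of $H_i$, so
$$\mathbb P(\chi_i>x)=O(x^{-\kappa\lambda/h}).$$
Since $h$ can be taken arbitrarily small, all moments are finite. ∎
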